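\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Gain}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Adapted James--Stein estimation of the drift of fractional Brownian motion in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the drift of a $d$-dimensional fractional Brownian motion from past observations only. For every Hurst parameter $H\neq\frac12$, every $d\geq1$ and every $q>1$, we construct one adapted estimator that strictly dominates the maximum likelihood estimator simultaneously on all time intervals $[S,T]$ with $T\geq qS$. For $d\leq2$, neither $H=\frac12$ nor $q=1$ can be allowed. For the intervals $[0,T]$ we also give an estimator in closed form.
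\end{abstract}

\section{Introduction}

Let $H\in(0,1)$ and $d\geq1$. Let $(B^H_t)_{t\geq0}$ be a fractional Brownian motion (fBm) in $\R^d$: its components are independent, continuous, centered Gaussian processes with covariance
\[
R(t,s)=\tfrac12\left(t^{2H}+s^{2H}-|t-s|^{2H}\right).
\]
Write $\Omega$ for the space of continuous paths $[0,\infty)\to\R^d$ starting at $0$, and $X$ for the canonical process. For a drift $\theta\in\Omega$, let $P_\theta$ be the law of $B^H+\theta$. An estimator $\delta$ of $\theta$ is \emph{adapted} if $\delta_t$ is a Borel function of $(t,X_{\cdot\wedge t})$. It is \emph{componentwise adapted} if each $\delta^i_t$ is a Borel function of $(t,X^i_{\cdot\wedge t})$. For $0\leq S<T$, its quadratic risk and its gain on $[S,T]$ are
\[
\Risk_{S,T}(\theta,\delta)=E_\theta\int_S^T\|\delta_t-\theta_t\|^2dt,\qquad
\Gain_{S,T}(\theta,\delta)=\Risk_{S,T}(\theta,X)-\Risk_{S,T}(\theta,\delta).
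\]
The benchmark $X$ is the formal maximum likelihood estimator, and its risk is $d\int_S^Tt^{2H}dt$. As in \cite{EOO}, let $M$ consist of the drifts whose components, on each $[0,T]$, lie in the Cameron--Martin space and are absolutely continuous with square integrable derivative. We say that $\delta$ \emph{dominates} $X$ on $[S,T]$ if $\Gain_{S,T}(\theta,\delta)>0$ for all $\theta\in M$. Our positive results hold for all $\theta\in\Omega$, while our nonexistence theorem uses only $\theta\in M$.

Stein \cite{S56} proved that a standard normal observation in $\R^d$ is an admissible estimator of its mean exactly when $d\leq2$, and James and Stein \cite{JS} gave an explicit improvement for $d\geq3$. Improvement under several quadratic losses at once was studied by Brown \cite{Br} and Shinozaki \cite{Sh}. For the mean of a real Gaussian process, superefficient estimators were obtained by Berger and Wolpert \cite{BW} from the Karhunen--Lo\`eve expansion and by Privault and R\'eveillac \cite{PR} from Malliavin calculus; see \cite{MPT} for Sobolev risks. Those estimators are designed for one given loss, and they anticipate: the estimate at time $t$ uses the path after $t$.

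Es-Sebaiy, Ouassou and Ouknine \cite{EOO} showed that, for $d\geq3$ and $H<\frac12$, $X$ is dominated on $[0,T]$ by a class of adapted estimators that contains
\begin{equation}\label{js}
\left(1-\frac{(d-2)t^{2H}}{\|X_t\|^2}\right)X_t .
\end{equation}
Subfractional Brownian motion is treated in \cite{SY}. Since (\ref{js}) is the James--Stein rule applied at each time, it works in fact for every $H$ and on every interval. For the same reason, it has no counterpart for $d\leq2$. We determine how much of this result survives without a condition on the dimension.

In Section 3 we find two obstructions, which apply when $d\leq2$ or when the estimator is componentwise adapted. If $H=\frac12$, no adapted estimator dominates $X$ on any interval. For any $H$, no adapted estimator dominates $X$ on all intervals.

In Section 4 we prove the main result, Theorem \ref{main}. For $H\neq\frac12$, $d\geq1$ and $q>1$, there are a componentwise adapted estimator $\delta$ and a constant $c>0$ such that
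\[
\Gain_{S,T}(\theta,\delta)\geq\frac{c\,T^{2H+1}}{1+T^{-2H}\sup_{t\leq T}\|\theta_t\|^2}
\qquad\text{for all }\theta\in\Omega\text{ and all }T\geq qS.
\]
Thus a single scalar path can be improved in real time, without knowing the horizon, on every interval whose relative length exceeds an arbitrarily small fixed threshold. The order of this bound is optimal, although our constants are small and we do not optimize them. Theorem \ref{explicit} gives a closed formula for the case $S=0$. Corollary \ref{class} lists all the pairs $(H,d)$ for which adapted domination is possible.

\section{Preliminaries}

We write $R_t=R(t,\cdot)$, and $\F_t$, $\F^i_t$ for the natural filtrations of $X$, $X^i$. The covariance satisfies $R(\lambda t,\lambda s)=\lambda^{2H}R(t,s)$, and the values of a real fBm at distinct positive times have a nonsingular covariance matrix.

The Cameron--Martin space $\mathcal H_T$ of a real fBm on $[0,T]$ is the reproducing kernel Hilbert space of $R$. It is the image of $L^2([0,T])$ under the Riemann--Liouville integral $I_{0+}^{H+1/2}$; see \cite{DU}. By the closed graph theorem, $I_{0+}^{H+1/2}:L^2\to\mathcal H_T$ is continuous. Hence the smooth functions $I_{0+}^{H+1/2}\varphi$, $\varphi\in C_c^\infty(0,T)$, are dense in $\mathcal H_T$, and the restrictions of the elements of $M$ are dense in $\mathcal H_T^d$.

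If $\theta|_{[0,T]}\in\mathcal H_T^d$, the Cameron--Martin formula shows that $P_\theta$ and $P_0$ are equivalent on $\F_T$, with a density that is continuous in $P_0$-probability as a function on $\mathcal H_T^d$. For $\theta=cR_\tau$ with $c\in\R^d$ and $0<\tau\leq T$, the density is
\begin{equation}\label{cm}
\exp\left(c\cdot X_\tau-\tfrac12\|c\|^2\tau^{2H}\right).
\end{equation}

The first lemma is Stein's unbiased risk identity \cite{S81}, in the functional form used in \cite{PR}.

\begin{lemma}\label{stein}
Let $d=1$ and $t>0$. Let $F:\Omega\to\R$ be bounded and Borel. Suppose that $c\mapsto F(\omega+cR_t)$ is $C^1$ for each $\omega$, and that its derivative $D_tF(\omega)$ at $c=0$ is bounded on $\Omega$. Then, for all $\theta\in\Omega$,
\[
t^{2H}-E_\theta(X_t-F-\theta_t)^2=E_\theta\left[2D_tF-F^2\right].
\]
\end{lemma}

\begin{proof}
The variable $\xi=t^{-2H}(X_t-\theta_t)$ has law $N(0,t^{-2H})$ and is independent of the process $X-\xi R_t$. Integration by parts in $\xi$ gives $E_\theta[F\,(X_t-\theta_t)]=E_\theta D_tF$. Now expand the square.
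\end{proof}

The second lemma is the only point in the proof of Theorem \ref{main} where $H\neq\frac12$ is used.

\begin{lemma}\label{dense}
Let $H\neq\frac12$ and $0<\kappa<1<r$. The functions $R_s$, $0<s\leq\kappa$, span a dense subspace of $C^3([1,r])$.
\end{lemma}

\begin{proof}
Let $\nu$ be a continuous linear form on $C^3([1,r])$ that vanishes on these functions. For $|s|<1$, the binomial series of $t\mapsto(t-s)^{2H}$ converges in $C^3([1,r])$. Therefore
\[
\nu(1)\,s^{2H}=\sum_{j\geq1}\binom{2H}{j}(-s)^j\,\nu(t^{2H-j}),\qquad 0<s\leq\kappa .
\]
The right side is analytic at $s=0$ and $2H$ is not an integer, so $\nu(1)=0$ and every coefficient of the series vanishes. The binomial coefficients are nonzero. Thus $\nu$ vanishes on $t^{2H-1}p(1/t)$ for every polynomial $p$. Polynomials are dense in $C^3([1/r,1])$, and $p\mapsto t^{2H-1}p(1/t)$ is an isomorphism of that space onto $C^3([1,r])$. Hence $\nu=0$, and the Hahn--Banach theorem concludes the proof.
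\end{proof}

\section{The maximum likelihood estimator and Cram\'er--Rao type obstructions}

The next lemma is the classical information inequality argument of Hodges and Lehmann \cite{HL} and Stein \cite{S56}.

\begin{lemma}\label{info}
Let $\tau>0$ and $\theta^c=cR_\tau$ for $c\in\R^d$. Let $G$ be an $\F_\tau$-measurable random vector in $\R^d$, square integrable under each $P_{\theta^c}$, such that
\begin{equation}\label{hyp}
E_{\theta^c}\left[\|G\|^2+2G\cdot(X_\tau-\theta^c_\tau)\right]\leq0\qquad\text{for all }c\in\R^d.
\end{equation}
If $d\leq2$, or if each $G^i$ is $\F^i_\tau$-measurable, then $G=0$ $P_0$-a.s.
\end{lemma}

\begin{proof}
By (\ref{cm}), the function $b(c)=E_{\theta^c}G$ is smooth and $\operatorname{div}b(c)=E_{\theta^c}[G\cdot(X_\tau-\theta^c_\tau)]$. So $\|b\|^2+2\operatorname{div}b\leq0$. It suffices to prove that $b=0$, for then (\ref{hyp}) gives $E_0\|G\|^2\leq0$.

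Let $d\leq2$ and $J(\rho)=\int_{\|c\|\leq\rho}\|b\|^2dc$. The divergence theorem and the Cauchy--Schwarz inequality give $J(\rho)^2\leq8\pi\rho^{d-1}J'(\rho)$. If $J(\rho_0)>0$, then
\[
\frac1{J(\rho_0)}\geq\int_{\rho_0}^\infty\frac{d\rho}{8\pi\rho^{d-1}}=\infty,
\]
which is absurd. Hence $b=0$.

In the second case $b^i$ depends only on $c^i$. Put $\beta_i=(b^i)^2+2(b^i)'$, so that $\sum_i\sup\beta_i\leq0$. By the case $d=1$, the inequality $\beta_i\leq0$ forces $b^i=0$. In particular $\sup\beta_i\geq0$ for every $i$. All these suprema therefore vanish, and $b=0$.
\end{proof}

\begin{theorem}\label{neg}
Let $0\leq S<T$ and let $\delta$ be adapted. Assume that $d\leq2$ or that $\delta$ is componentwise adapted. Then $\delta=X$ holds $dt\otimes P_0$-a.e.\ on $[S,T]\times\Omega$ in each of the following cases:
\begin{enumerate}
\item[i)] $H=\frac12$, and $\Gain_{S,T}(\theta,\delta)\geq0$ for all $\theta\in M$;
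\item[ii)] $H\in(0,1)$, and $\Gain_{S',T'}(\theta,\delta)\geq0$ for all $\theta\in M$ and all $[S',T']\subset[S,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $g=\delta-X$.

i) The drifts $\theta^c_t=cR_T(t)=c\,(t\wedge T)$ belong to $M$, so $E_{\theta^c}\int_S^T\|g_t\|^2dt<\infty$. Set $G=(T-S)^{-1}\int_S^Tg_t\,dt$. Under $P_{\theta^c}$ the process $X-\theta^c$ is a martingale. As $g$ is adapted,
\[
0\geq-\frac{\Gain_{S,T}(\theta^c,\delta)}{T-S}
=E_{\theta^c}\left[\frac1{T-S}\int_S^T\|g_t\|^2dt+2G\cdot(X_T-\theta^c_T)\right].
\]
By Jensen's inequality, (\ref{hyp}) holds with $\tau=T$. Thus $G=0$, and the last display with $c=0$ gives $g=0$ a.e.

ii) Choose a countable set $M_0\subset M$ whose restrictions are dense in $\mathcal H_T^d$. By Lebesgue's differentiation theorem, for almost every $t\in(S,T)$ we have
\[
E_\theta\|\delta_t-\theta_t\|^2\leq d\cdot t^{2H}\qquad\text{for all }\theta\in M_0 .
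\]
Fix such a $t$. By Fatou's lemma and the continuity of the Cameron--Martin density, the inequality extends to every $\theta$ whose restriction is in $\mathcal H_T^d$. In particular it holds for $\theta=cR_t$. This is (\ref{hyp}) with $\tau=t$ and $G=g_t$, so $g_t=0$ a.s.
\end{proof}

\section{Superefficient James--Stein type estimators}

We shall correct $X_t$ by a function of three linear statistics of the past. By Lemma \ref{stein}, only one directional derivative of this function contributes at each instant. By Theorem \ref{neg}, a loss at some instants cannot be avoided. The task is to make sure that the losses are always covered by gains close by, both before and after them. We first solve this as a deterministic problem in $\R^3$.

A $C^3$ curve $v$ from a compact interval $I$ to $\R^3$ is called \emph{regular} if, on $I$,
\[
\|v^{(j)}\|\leq2\quad(0\leq j\leq3),\qquad|\det(v,v',v'')|\geq\tfrac12 .
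\]
Restriction, translation and reversal of the parameter preserve regularity. A \emph{control} is a Borel function $h:I\times\R^3\to\R$, of class $C^1$ in its second variable $z$, such that $h$ and $\nabla h=\nabla_zh$ are bounded. For an interval $J\subset I$, put
\[
\Gamma(J,z)=\int_J\left(2v(x)\cdot\nabla h(x,z)-h(x,z)^2\right)dx,\qquad
\phi(z)=\frac1{1+\|z\|^2}.
\]

The proof of the next lemma treats the accumulated gain as a density and carries it in from infinity along the directions $v(x)$. Each stage uses the minimum energy control given by the controllability Gramian, a standard way of steering densities (see \cite{CGP}).

\begin{lemma}\label{ramp}
There is an integer $N\geq1$ such that every regular curve on $[0,1]$ has a control satisfying
\[
0\leq\Gamma([0,x],z)\leq2\phi(z),\qquad\Gamma([0,1],z)\geq\frac2N\,\phi(z)
\]
for all $x\in[0,1]$ and $z\in\R^3$.
\end{lemma}

\begin{proof}
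In this proof $c,C$ denote positive absolute constants, and $p_n$ denotes a quantity of the form $C(n+1)^C$. They may change from one occurrence to the next.

\emph{Step 1: the Gramian.} We claim that, for $[x,x+\ell]\subset[0,1]$,
\begin{equation}\label{gram}
\int_x^{x+\ell}v(y)v(y)^{\top}dy\geq c\,\ell^5\,\Id .
\end{equation}
Let $e$ be a unit vector and $\alpha_j=e\cdot v^{(j)}(x)$. Regularity gives $\alpha_0^2+\alpha_1^2+\alpha_2^2\geq c$. By scaling and the equivalence of norms on quadratic polynomials, the norm of $\alpha_0+\alpha_1y+\alpha_2y^2/2$ in $L^2(0,\ell)$ is at least $c\ell^{5/2}$. This polynomial differs from $e\cdot v(x+y)$ by at most $y^3/3$, whose norm is at most $\ell^{7/2}$. This proves (\ref{gram}) for $\ell$ below an absolute constant. The remaining values follow by monotonicity, after decreasing $c$.

\emph{Step 2: a transport identity.} For $n\geq0$ let $x_n=1/(n+1)$, $I_n=(x_{n+1},x_n]$ and $W_n=\int_{I_n}vv^\top$. For $x\in I_n$ define
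\[
K_x=W_n+\int_x^{x_n}vv^\top,\qquad A_x=2^{-n}W_nK_x^{-1},\qquad u_x=K_x^{-1}v(x),
\]
\[
\Psi(x,z)=\det(A_x)\,\phi(A_xz),\qquad f(x,z)=(u_x\cdot z)\,\Psi(x,z).
\]
Set $f(0,z)=\Psi(0,z)=0$. We have $A_{x_n}=2^{-n}\Id$, and $A_x\to2^{-n-1}\Id$ as $x\downarrow x_{n+1}$. So $A$ is continuous on $(0,1]$, and $\Psi(1,\cdot)=\phi$. Inside $I_n$ we have $K'=-vv^\top$, which gives $A'=Avu^\top$ and $(\det A)'=(u\cdot v)\det A$. Consequently
\begin{equation}\label{transport}
\partial_x\Psi=(u\cdot v)\Psi+(u\cdot z)\,v\cdot\nabla\Psi=v\cdot\nabla f .
\end{equation}

\emph{Step 3: estimates.} Let $x\in I_n$. By (\ref{gram}), $p_n^{-1}\Id\leq W_n\leq K_x\leq2W_n\leq8\,\Id$. Hence
\[
8^{-n-1}\leq\det A_x\leq8^{-n},\quad\|A_x\|\leq p_n2^{-n},\quad\|A_x^{-1}\|\leq p_n2^n,\quad\|u_x\|\leq p_n .
\]
It follows that
\begin{equation}\label{bounds}
\frac{p_n^{-1}2^{-n}}{4^n+\|z\|^2}\leq\Psi(x,z)\leq\frac{p_n2^{-n}}{4^n+\|z\|^2},\qquad
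f(x,z)^2\leq\frac{p_n4^{-n}}{4^n+\|z\|^2}.
\end{equation}
Moreover $\|z\|\,\|\nabla\Psi\|\leq2\|A_x\|\,\|A_x^{-1}\|\,\Psi$, so $\|\nabla f\|\leq p_n2^{-n}$. Thus $f$ is a control. By (\ref{bounds}), $\Psi(x,z)\to0$ as $x\downarrow0$, and (\ref{transport}) yields
\[
\int_0^xv(y)\cdot\nabla f(y,z)\,dy=\Psi(x,z).
\]
Again by (\ref{bounds}),
\[
\int_0^xf(y,z)^2dy\leq\sum_{m\geq n}\frac{p_m4^{-m}}{4^m+\|z\|^2}
\leq\frac{p_n4^{-n}}{4^n+\|z\|^2}\leq p_n2^{-n}\,\Psi(x,z).
\]
Since $p_n2^{-n}$ is bounded, there is an absolute constant $C_0$ such that $\int_0^xf^2\leq C_0\Psi(x,\cdot)$ and $\Psi(x,\cdot)\leq C_0\phi$ for all $x$. The control $h=f/C_0$ therefore satisfies
\[
\Psi(x,z)/C_0\leq\Gamma([0,x],z)\leq2\Psi(x,z)/C_0\leq2\phi(z).
\]
As $\Psi(1,\cdot)=\phi$, any integer $N\geq2C_0$ will do.
\end{proof}

From now on $N$ is the integer of Lemma \ref{ramp}.

\begin{lemma}\label{pulse}
Every regular curve on $[0,2N]$ has a control such that, for all $x\in[0,2N]$ and $z\in\R^3$,
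\[
\Gamma([0,x],z)\geq0,\qquad\Gamma([x,2N],z)\geq0,\qquad\Gamma([0,2N],z)\geq4\phi(z).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{ramp} on each interval $[j-1,j]$, in the forward direction for $1\leq j\leq N$ and with the parameter reversed for $N<j\leq2N$. Join the resulting controls. Each unit interval contributes at least $2\phi/N$, which proves the third inequality.

The first inequality is clear for $x\leq N$. If $x\in[j-1,j]$ with $j>N$, then $\Gamma([x,j],\cdot)\leq2\phi$, so
\[
\Gamma([0,x],\cdot)=\Gamma([0,j],\cdot)-\Gamma([x,j],\cdot)\geq\frac{2j}N\phi-2\phi\geq0 .
\]
The second inequality is proved in the same way, with the two halves exchanged.
\end{proof}

\begin{theorem}\label{main}
Let $H\neq\frac12$, $q>1$ and $0<\kappa<1$. There is a constant $c=c(H,q,\kappa)>0$ and, for every $d\geq1$, a componentwise adapted estimator $\delta$ such that
\begin{equation}\label{gain}
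\Gain_{S,T}(\theta,\delta)\geq c\sum_{i=1}^d\frac{T^{2H+1}}{1+T^{-2H}\sup_{t\leq\kappa T}|\theta^i_t|^2}
\end{equation}
for all $\theta\in\Omega$ and all $0\leq S<T$ with $T\geq qS$. Moreover, the correction $\delta_t-X_t$ depends only on the observations in $[0,\kappa t]$.
\end{theorem}

\begin{proof}
The risk is a sum over the components, so we may assume $d=1$.

Put $r=\sqrt q$ and $\ell=(r-1)/(2N)$. The curve $w(x)=(1,\cos x,\sin x)$ satisfies $\|w^{(j)}\|\leq\sqrt2$ and $\det(w,w',w'')=1$. Every curve close enough to it in $C^3([0,2N])$ is therefore regular. By Lemma \ref{dense}, there are finitely many $s_j\in(0,\kappa]$ and $a_j\in\R^3$ such that, with
\[
V(t)=\sum_ja_jR(t,s_j),
\]
the curve $v(x)=V(1+\ell x)$ is regular on $[0,2N]$. Let $h$ be its control from Lemma \ref{pulse}. Set $k(t,z)=h((t-1)/\ell,z)$ for $t\in[1,r]$, and $k(t,z)=0$ otherwise. For $\lambda,t>0$ put
\[
Z_\lambda=\lambda^{-H}\sum_ja_jX_{\lambda s_j},\qquad F_{\lambda,t}=\lambda^Hk(t/\lambda,Z_\lambda).
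\]
Define $\delta_0=0$ and
\[
\delta_t=X_t-\frac1{\log r}\int_{t/r}^tF_{\lambda,t}\,\frac{d\lambda}\lambda .
\]
The correction involves only the times $\lambda s_j\leq\kappa t$.

The scaling of $R$ gives $D_tZ_\lambda=\lambda^HV(t/\lambda)$. Hence
\[
2D_tF_{\lambda,t}-F_{\lambda,t}^2=\lambda^{2H}\gamma(t/\lambda,Z_\lambda),\qquad\text{where }\gamma=2V\cdot\nabla k-k^2 .
\]
The function $\gamma$ is bounded and vanishes when its first argument is outside $[1,r]$. The measure $d\lambda/(\lambda\log r)$ is a probability on $[t/r,t]$, so Jensen's inequality and Lemma \ref{stein} give
\[
t^{2H}-E_\theta(\delta_t-\theta_t)^2\geq\frac1{\log r}\int_0^\infty\lambda^{2H-1}E_\theta\,\gamma(t/\lambda,Z_\lambda)\,d\lambda .
\]
Integrate over $t\in[S,T]$. Fubini's theorem applies, because the integrand is bounded by a multiple of $\lambda^{2H-1}1_{\{\lambda\leq T\}}$. The substitution $t=\lambda(1+\ell x)$ yields
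\begin{equation}\label{mix}
\Gain_{S,T}(\theta,\delta)\geq\frac\ell{\log r}\int_0^\infty\lambda^{2H}E_\theta\,\Gamma(J_\lambda,Z_\lambda)\,d\lambda,
\end{equation}
where $J_\lambda=\{x\in[0,2N]:S\leq\lambda(1+\ell x)\leq T\}$.

If the interval $J_\lambda$ is not empty, it contains $0$ or $2N$. Indeed, otherwise $\lambda<S<T<\lambda r$, contrary to $T\geq qS$. By Lemma \ref{pulse}, the integrand in (\ref{mix}) is thus nonnegative for every $\lambda$. For $T/q\leq\lambda\leq T/r$ we have $J_\lambda=[0,2N]$, and then
\[
E_\theta\,\Gamma(J_\lambda,Z_\lambda)\geq4E_\theta\,\phi(Z_\lambda)\geq\frac4{1+E_\theta\|Z_\lambda\|^2}.
\]
For the same values of $\lambda$,
\[
E_\theta\|Z_\lambda\|^2=E_0\|Z_1\|^2+\lambda^{-2H}\Big\|\sum_ja_j\theta_{\lambda s_j}\Big\|^2
\leq C\Big(1+T^{-2H}\sup_{t\leq\kappa T}\theta_t^2\Big),
\]
with $C=C(H,q,\kappa)$. Finally, $\int_{T/q}^{T/r}\lambda^{2H}d\lambda$ is a positive constant times $T^{2H+1}$. This proves (\ref{gain}).
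\end{proof}

\begin{remark}
On the set $\Theta_m=\{\theta\in\Omega:\sup_{t\leq T}\|\theta_t\|\leq m\}$, Theorem \ref{main} guarantees a gain of order $T^{2H+1}/(1+T^{-2H}m^2)$. No estimator $\tilde\delta$ with $\Gain_{S,T}(\cdot,\tilde\delta)\geq0$ on $\Omega$, adapted or not, can guarantee a larger order. To see this, take the prior $\theta=\sigma\tilde B$, where $\tilde B$ is an independent copy of $B^H$. The posterior mean is $\sigma^2X/(1+\sigma^2)$, so the average gain of $\tilde\delta$ is at most $\Risk_{S,T}(0,X)/(1+\sigma^2)$. Let $\mu=E\sup_{t\leq1}\|B^H_t\|$ and $\sigma=m/(2\mu T^H)$. By Markov's inequality $\Theta_m$ has prior probability at least $\frac12$, whence
\[
\inf_{\theta\in\Theta_m}\Gain_{S,T}(\theta,\tilde\delta)\leq\frac{2d\,T^{2H+1}}{1+T^{-2H}m^2/(4\mu^2)}.
\]
\end{remark}

The coefficients $a_j$ above come from an approximation argument. If only the intervals $[0,T]$ matter, a second difference of the path can replace them. Let $H\neq\frac12$, and define $\eta\in(0,\frac14)$ and $\rho$ by
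\[
\eta^{2-2H}=\frac{|1-2^{2H-1}|}{4000},\qquad\rho=R(1,1)-2R(1,1-\eta)+R(1,1-2\eta).
\]
The second derivative of $s^{2H}$ is at most $8$ in absolute value for $s\geq\frac12$. Hence $|\rho-(1-2^{2H-1})\eta^{2H}|\leq4\eta^2$, and
\begin{equation}\label{second}
|\rho|\geq3200\,\eta^2,\qquad|R(\tau,1)-2R(\tau,1-\eta)+R(\tau,1-2\eta)|\leq8\eta^2\quad(\tau\geq2).
\end{equation}
For a real path $X$ put
\[
U_t=\frac{X_t-2X_{(1-\eta)t}+X_{(1-2\eta)t}}\rho,\qquad L_t=\Big(\sum_{m\geq1}2^{-m}U_{t/2^m}^2\Big)^{1/2}.
\]
The series converges for every continuous path. We state the result for $d=1$; in higher dimension it is applied to each component.

\begin{theorem}\label{explicit}
Let $H\neq\frac12$ and $0<a\leq\frac1{400}$. Define the adapted estimator
\[
\delta_t=X_t-\frac{a\,t^{2H}}{L_t}\arctan\frac{U_t}{L_t},
\]
with $\delta_t=X_t$ if $L_t=0$. Then, for all $T>0$ and all $\theta\in\Omega$,
\[
\Gain_{0,T}(\theta,\delta)\geq a\int_0^Tt^{4H}E_\theta\left[\frac1{U_t^2+L_t^2}\right]dt>0 .
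\]
\end{theorem}

\begin{proof}
The vector $Y=t^{-H}(U_{t/2},U_{t/4},U_{t/8})$ is Gaussian. Its covariance matrix does not depend on $t$ or $\theta$, and it is nonsingular because the nine times involved are distinct. The density of $Y$ is therefore bounded uniformly in $t$ and $\theta$. Since $\|y\|^{-2}$ is locally integrable in $\R^3$,
\begin{equation}\label{inv}
E_\theta L_t^{-2}\leq8t^{-2H}E_\theta\|Y\|^{-2}\leq C_H\,t^{-2H}.
\end{equation}

Let $\Phi(u,l)=l^{-1}\arctan(u/l)$ for $l>0$. The function $\arctan y+y/(1+y^2)$ increases from $-\pi/2$ to $\pi/2$, so
\[
|\Phi|\leq\frac\pi{2l},\qquad\partial_u\Phi=\frac1{u^2+l^2},\qquad|\partial_l\Phi|\leq\frac\pi{2l^2}.
\]
By scaling, $D_tU_t=t^{2H}$, and (\ref{second}) gives $|D_tU_{t/2^m}|\leq t^{2H}/400$ for $m\geq1$. For $\varepsilon>0$, the Cauchy--Schwarz inequality then gives $|D_t\sqrt{L_t^2+\varepsilon}|\leq t^{2H}/400$. The functional $F=at^{2H}\Phi(U_t,\sqrt{L_t^2+\varepsilon})$ satisfies the assumptions of Lemma \ref{stein}, and
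\[
2D_tF-F^2\geq at^{4H}\left[\frac2{U_t^2+L_t^2+\varepsilon}-\Big(\frac\pi{400}+\frac{\pi^2a}4\Big)\frac1{L_t^2+\varepsilon}\right].
\]
Here $\pi/400+\pi^2a/4\leq1/64$ and $U_t^2+L_t^2=2L_{2t}^2$. Apply Lemma \ref{stein} and let $\varepsilon\downarrow0$. By (\ref{inv}) and dominated convergence,
\[
t^{2H}-E_\theta(\delta_t-\theta_t)^2\geq at^{4H}\left(E_\theta L_{2t}^{-2}-\tfrac1{64}E_\theta L_t^{-2}\right).
\]
Both terms are integrable on $[0,T]$ by (\ref{inv}), and
\[
\int_0^Tt^{4H}E_\theta L_t^{-2}\,dt=2^{4H+1}\int_0^{T/2}t^{4H}E_\theta L_{2t}^{-2}\,dt\leq32\int_0^Tt^{4H}E_\theta L_{2t}^{-2}\,dt .
\]
Therefore $\Gain_{0,T}(\theta,\delta)\geq\frac a2\int_0^Tt^{4H}E_\theta L_{2t}^{-2}\,dt$, which is the stated bound.
\end{proof}

\begin{corollary}\label{class}
Let $H\in(0,1)$, $d\geq1$ and $q>1$.
\begin{enumerate}
\item[i)] An adapted estimator dominating $X$ on all intervals $[S,T]$ with $T\geq qS$ exists if and only if $H\neq\frac12$ or $d\geq3$.
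\item[ii)] A componentwise adapted estimator with this property exists if and only if $H\neq\frac12$.
\item[iii)] An adapted estimator dominating $X$ on all intervals exists if and only if $d\geq3$.
\end{enumerate}
In the cases excluded by i) and ii), $X$ is admissible in the corresponding class of estimators on each single interval, for the parameter space $M$.
\end{corollary}

\begin{proof}
For $d\geq3$ and any $H$, the estimator (\ref{js}) has mean square error
\[
d\cdot t^{2H}-(d-2)^2t^{4H}E_\theta\|X_t\|^{-2}
\]
at each time $t>0$, by \cite{JS}. So it dominates $X$ on all intervals. The other existence statements follow from Theorem \ref{main}. Nonexistence and admissibility follow from Theorem \ref{neg}, since $P_\theta$ and $P_0$ are equivalent on $\F_T$ for $\theta\in M$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BW} J. Berger and R. Wolpert, Estimating the mean function of a Gaussian process and the Stein effect, \emph{J. Multivariate Anal.} 13 (1983), 401--424.

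\bibitem{Br} L. D. Brown, Estimation with incompletely specified loss functions (the case of several location parameters), \emph{J. Amer. Statist. Assoc.} 70 (1975), 417--427.

\bibitem{CGP} Y. Chen, T. Georgiou and M. Pavon, Optimal transport over a linear dynamical system, \emph{IEEE Trans. Automat. Control} 62 (2017); arXiv:1502.01265.

\bibitem{DU} L. Decreusefond and A. S. \"Ust\"unel, Stochastic analysis of the fractional Brownian motion, \emph{Potential Anal.} 10 (1999), 177--214.

\bibitem{EOO} K. Es-Sebaiy, I. Ouassou and Y. Ouknine, Estimation of the drift of fractional Brownian motion, \emph{Statist. Probab. Lett.} 79 (2009); arXiv:0905.1419.

\bibitem{HL} J. L. Hodges and E. L. Lehmann, Some applications of the Cram\'er--Rao inequality, \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.} (1951), 13--22.

\bibitem{JS} W. James and C. Stein, Estimation with quadratic loss, \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1 (1961), 361--379.

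\bibitem{MPT} E. Musta, M. Pratelli and D. Trevisan, Functional Cram\'er--Rao bounds and Stein estimators in Sobolev spaces, for Brownian motion and Cox processes, \emph{J. Multivariate Anal.} 154 (2017); arXiv:1507.01494.

\bibitem{PR} N. Privault and A. R\'eveillac, Stein estimation for the drift of Gaussian processes using the Malliavin calculus, \emph{Ann. Statist.} 36 (2008), 2531--2550; extended version arXiv:0805.2002.

\bibitem{SY} G. Shen and L. Yan, Estimators for the drift of subfractional Brownian motion, \emph{Comm. Statist. Theory Methods} 43 (2014).

\bibitem{Sh} N. Shinozaki, Estimation of a multivariate normal mean with a class of quadratic loss functions, \emph{J. Amer. Statist. Assoc.} 75 (1980), 973--976.

\bibitem{S56} C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1 (1956), 197--206.

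\bibitem{S81} C. Stein, Estimation of the mean of a multivariate normal distribution, \emph{Ann. Statist.} 9 (1981), 1135--1151.

\end{thebibliography}

\end{document}
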